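# Clocks and deterministic automata for first-order temporal logics

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order automata, introduced by Geatti, Gianola and Gigante, capture first-order linear temporal logic (FOLTL) on finite words modulo any background theory. The translation is deterministic for pure-past sentences, but not in general. We ask modulo which theories *every* sentence has a deterministic automaton. For specifications that may use uninterpreted sorts and symbols, we answer this for all theories over a finite rigid signature. The answer depends only on the least number $g_k(n)$ of $k$-variable types of quantifier rank $n$ realised in a model of the theory. FOLTL is determinizable if and only if some $g_k$ is unbounded. The same condition characterizes the closure of deterministic languages under concatenation and under Kleene star. Closure under hiding a proposition, which the subset construction provides in the classical case, holds if and only if some $g_k$ grows at least exponentially. The two conditions differ, and no theory suffices to determinize all automata with two successors per step. Finally, for complete theories with quantifier elimination and infinite models, FOLTL is determinizable exactly when the theory is not $\omega$-categorical, even if no new sorts are allowed.

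## 1 Introduction

Every LTL formula can be turned into a deterministic automaton, and both monitoring and reactive synthesis rely on this. For first-order LTL (FOLTL) on finite words, a suitable automaton model was given by Geatti, Gianola and Gigante (2024). The states of their *first-order automata* are structures over the same domains as the input letters, and the transition relation is a first-order sentence. They translate every FOLTL sentence into such an automaton, prove closure under concatenation and Kleene star, and show that pure-past sentences yield deterministic automata. They leave determinization open.

These constructions work in the same way modulo every background theory. For determinism, however, the theory matters, because it also supplies the automaton's memory. Consider the sentence

$$\phi_{\mathrm{dis}} \;:=\; \mathsf F\,\forall x\,\bigl(P(x)\to \mathsf F(\mathit{last}\wedge\neg P(x))\bigr),$$

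which says that some value of $P$ is disjoint from its final value. A deterministic automaton has to keep the earlier values apart. Modulo arithmetic, it can file the $i$-th value under the number $i$. Modulo a dense order, there are infinitely many elements to file values under, but no way to choose one. This suggests our question: *modulo which theories can FOLTL be determinized?*

We say that a theory has a *clock* if, for some $k$, the number of $k$-variable types in each of its models keeps growing with the quantifier rank. The clock is *fast* if the growth is at least exponential, uniformly in the model. We obtain the following results. In the first three, specifications may add uninterpreted sorts and symbols to the theory, as is usual in SMT.

1. Every FOLTL sentence has a deterministic automaton if and only if the theory has a clock. This is also equivalent to the closure of deterministic languages under concatenation, and under Kleene star (Theorem 1).
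2. Deterministic languages are closed under hiding a proposition if and only if the theory has a fast clock (Theorem 2). The necessity proof uses Rossman's circuit lower bound for cliques.
3. Some theories have a clock but no fast one. Moreover, one automaton with at most two successors per step cannot be determinized modulo any consistent theory (Propositions 1 and 2).
4. If the theory has an infinite $\omega$-categorical model, the lower bounds of Item 1 hold without any new sort (Theorem 3). For complete theories with quantifier elimination and infinite models, $\omega$-categoricity is the only obstacle (Corollary 1).

Section 2 recalls the setting and Section 3 introduces clocks. Section 4 treats temporal logic, Section 5 the subset construction, and Section 6 the case without new sorts. Section 7 compares the results with earlier work. The proofs are collected in the Appendix.

## 2 Preliminaries

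Signatures are finite and many-sorted, and domains are nonempty and at most countable. We fix a consistent *background theory* $\mathcal T$ over a signature $\Sigma_0$ with at least one sort and only rigid symbols. A *word signature* is any $\Sigma\supseteq\Sigma_0$. Its new symbols, which may include sorts, are uninterpreted: $\mathcal T$ does not mention them.

To lighten notation, we view a many-sorted structure as the disjoint union of its sorts, each marked by a unary predicate. We also replace functions by their graphs, except when discussing quantifier elimination.

**Words and FOLTL.** A *$\mathcal T$-word* is a finite sequence $\sigma_0\cdots\sigma_{n-1}$ of $\Sigma$-structures, called *letters*, that satisfy $\mathcal T$ and agree on the sorts and the rigid symbols. Their common $\Sigma_0$-reduct is the *background model*. Concatenation and Kleene star retain only those juxtapositions that are $\mathcal T$-words.

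FOLTL extends first-order logic with the operators $\mathsf X$ (tomorrow), $\mathsf U$ (until), $\mathsf Y$ (yesterday) and $\mathsf S$ (since), under their usual semantics on finite nonempty words. We write $\mathsf F\phi:=\top\mathbin{\mathsf U}\phi$, $\mathsf O\phi:=\top\mathbin{\mathsf S}\phi$ and $\mathit{last}:=\neg\mathsf X\top$. Sentences are evaluated at the first position.

**Automata.** A *first-order automaton* $\langle\Sigma,\Gamma,\phi_0,\phi_T,\phi_F\rangle$ has a state signature $\Gamma$ with the same sorts as $\Sigma$. Here $\phi_0$ and $\phi_F$ are $\Gamma$-sentences, and $\phi_T$ is a sentence over $\Gamma\cup\Sigma\cup\Gamma'$, where $\Gamma'$ is a primed copy of $\Gamma$. The automaton accepts $\sigma_0\cdots\sigma_{n-1}$ if there are $\Gamma$-structures $\rho_0,\dots,\rho_n$ over the domains of the word such that $\rho_0\models\phi_0$, each triple $(\rho_i,\sigma_i,\rho_{i+1}')$ satisfies $\phi_T$, and $\rho_n\models\phi_F$.

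The automaton is *deterministic* if there is at most one initial state for each choice of domains, there is at most one successor for each state and each $\Sigma$-structure, and all initial states agree on $\phi_F$. A language of $\mathcal T$-words is *deterministic* if some deterministic automaton accepts it.

Besides these definitions, we use one result of Geatti et al. (2024): if $\psi$ has only past operators, the words satisfying $\psi$ at their last position form a deterministic language.

**Types.** Fix $k\ge1$. For tuples of equal length at most $k$ in a structure $M$, write $\bar a\equiv_n\bar b$ if they satisfy the same formulas with variables among $x_1,\dots,x_k$ and quantifier rank at most $n$. Equivalently, Duplicator wins the $n$-round $k$-pebble game from $(\bar a,\bar b)$; see Libkin (2004). Let $\bar a[i/c]$ be $\bar a$ with its $i$-th entry replaced by $c$. On $M^k$, we have $\bar a\equiv_{n+1}\bar b$ if and only if $\bar a\equiv_n\bar b$ and, for each $i\le k$,

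$$\{\,[\bar a[i/c]]_{\equiv_n}: c\in M\,\}=\{\,[\bar b[i/c]]_{\equiv_n}: c\in M\,\}.\tag{1}$$

We write $\tau_k^M(n)$ for the number of $\equiv_n$-classes of $M^k$. It is finite and depends only on the complete theory of $M$. By (1), once $\tau^M_k$ fails to increase, it stays constant.

## 3 Clocks

It is convenient to present deterministic automata by explicit update rules.

**Definition 1 (Rule system).** A *rule system* over $\Sigma$ is a finite set of *state relations* $R$, each with:

- an *initial formula* $\iota_R(\bar x)$ over $\Sigma_0$ and the sorts of $\Sigma$;
- an *update formula* $\delta_R(\bar x)$ over $\Sigma$ and the state relations.

Each letter updates all state relations simultaneously. One of them is a proposition $\mathit{acc}$ with $\iota_{\mathit{acc}}\in\{\top,\bot\}$, and a word is accepted if $\mathit{acc}$ holds after it.

**Lemma 1.** *A language is deterministic if and only if some rule system accepts it.*

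By composing formulas, a rule system can refer to the new values of its relations, and can perform any fixed number of updates per letter.

**Definition 2 (Clock).** Let $g_k(n):=\min\{\tau_k^M(n): M\models\mathcal T\}$. The theory $\mathcal T$ has:

- a *clock* if $g_k$ is unbounded for some $k$;
- a *fast clock* if, for some $k$ and $\varepsilon>0$, we have $g_k(n)\ge2^{\varepsilon n}$ for all sufficiently large $n$.

To see the reason for the name, suppose that $g_k$ is unbounded. Then $\tau_k^M$ is strictly increasing in every model $M$, so the sets

$$D_n:=\{(\bar a,\bar b)\in M^{2k}:\ \bar a\equiv_n\bar b\text{ and }\bar a\not\equiv_{n+1}\bar b\}$$

are nonempty and pairwise disjoint. We call them *ticks*. By (1), a rule system can hold $\equiv_n$ after $n$ letters. Hence a fixed formula $D(t)$, where $t$ is a $2k$-tuple, defines $D_n$ at the moment when $\sigma_n$ is read. A whole tick serves as a timestamp, so no element has to be chosen.

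**Example 1.** Suppose that fixed formulas define, in every model, an element $a$ and a function $f$ such that $a,f(a),f^2(a),\dots$ are distinct. By repeated halving, $f^i(a)$ is definable for each $i\le2^n$ with boundedly many variables and rank $n+O(1)$. Hence the theory of $(\mathbb N,\mathrm{succ})$, Presburger arithmetic and the theory of real closed fields have fast clocks.

A theory with a finite or $\omega$-categorical model has no clock, because such a model has finitely many orbits of $k$-tuples. This covers the empty theory, dense linear orders and the random graph.

## 4 From Temporal Logic to Deterministic Automata

Our first result says that a clock is exactly what FOLTL requires.

**Theorem 1.** *The following are equivalent, where word signatures may contain new sorts.*

1. *$\mathcal T$ has a clock.*
2. *Over every word signature, every FOLTL sentence defines a deterministic language.*
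3. *The sentence $\phi_{\mathrm{dis}}$, with $P$ a non-rigid unary predicate on a new sort, defines a deterministic language.*
4. *Over every word signature, deterministic languages are closed under concatenation.*
5. *Over every word signature, deterministic languages are closed under Kleene star.*

The upper bounds use two constructions. The first is the familiar timestamping of a history, with ticks in place of numbers.

**Encoding 1 (History).** Alongside the clock, keep a relation $B(t,u)$ and, for each relation $P\in\Sigma$, a relation $H_P(t,\bar x)$. They start empty and have the updates

$$\begin{aligned}
\delta_B&:=B(t,u)\vee\bigl(D(u)\wedge(B(t,t)\vee D(t))\bigr),\\
\delta_{H_P}&:=H_P(t,\bar x)\vee\bigl(D(t)\wedge P(\bar x)\bigr).
\end{aligned}$$

**Encoding 2 (Labelled copies).** Given a rule system, keep a set $\Lambda$ of tuples, called *labels*, and a relation $\widehat R(t,\bar x)$ for each state relation $R$. Let $\delta^t_R$ be $\delta_R$ with every state atom $S(\bar y)$ replaced by $\widehat S(t,\bar y)$. Updating $\widehat R$ by $\delta_R^t$ runs one copy of the system under each label. To *launch* a copy just before reading $\sigma_n$, add $D_n$ to $\Lambda$ and set $\widehat R(t,\cdot)$ to $\iota_R$ for all $t\in D_n$.

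For the lower bounds, the intuition is as follows. Without a clock, letters over $m$ elements give an automaton only polynomially many bits of usable memory, however long the word is. The sentence $\phi_{\mathrm{dis}}$ requires exponentially many.

## 5 The Subset Construction

Let $h$ be an uninterpreted non-rigid proposition. *Hiding* $h$ in a language means erasing it from every letter of every word. An automaton for the result can guess the value of $h$ at each step. For finite automata, the subset construction removes such guesses.

The logical counterpart is *quantified FOLTL*. It adds formulas $\exists h\,\phi$, which hold if $\phi$ holds for some assignment of values to $h$ along the word. These quantifiers may be nested freely with the first-order ones.

**Theorem 2.** *The following are equivalent, where word signatures may contain new sorts.*

1. *$\mathcal T$ has a fast clock.*
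2. *Over every word signature, hiding a proposition in a deterministic language yields a deterministic language.*
3. *Over every word signature, every quantified FOLTL sentence defines a deterministic language.*

### Growing a binary tree

After $n$ letters there are $2^n$ sequences of guesses, and each needs its own labels. Having that many types is not immediately enough, since the automaton must also arrange them into a binary tree as quickly as it reads the word.

**Lemma 2.** *Suppose that $\mathcal T$ has a fast clock. There are a rule system that ignores its input and formulas $\mathit{child}_0,\mathit{child}_1$ over its state with the following property. In every model there are pairwise disjoint nonempty sets of tuples $Z_0,Z_1,\dots$ such that:*

- *a fixed formula defines $Z_1$ in the initial state;*
- *after $n$ letters, for $t\in Z_i$ with $i<2^{n+1}$, the formula $\mathit{child}_\beta(t,u)$ holds if and only if $u\in Z_{2i+\beta}$.*

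**Encoding 3 (Subset construction).** Run the system of Lemma 2, and keep $\Lambda$ and the relations $\widehat R$ as in Encoding 2. Initially $\Lambda=Z_1$, and every label carries the initial state. The updates are

$$\begin{aligned}
\delta_\Lambda(u)&:=\bigvee_{\beta\in\{0,1\}}\exists t\,\bigl(\Lambda(t)\wedge\mathit{child}_\beta(t,u)\bigr),\\
\delta_{\widehat R}(u,\bar x)&:=\bigvee_{\beta\in\{0,1\}}\exists t\,\bigl(\Lambda(t)\wedge\mathit{child}_\beta(t,u)\wedge\delta_R^t[h:=\beta]\bigr).
\end{aligned}$$

For necessity, we let the guesses spell the names of $\ell$ vertices and present a graph only in the last letter. The last transition must then decide whether the graph has an $\ell$-clique. Without a fast clock, that transition is a small circuit of constant depth, which contradicts a theorem of Rossman (2008).

### Sharpness

The conditions of Theorems 1 and 2 are different.

**Proposition 1.** *There is a complete theory that has a clock and satisfies $g_k(n)=O(n^k)$ for every $k$. In particular, it has no fast clock.*

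Encoding 3 also depends on the two alternatives having names, true and false. A choice between two indistinguishable elements cannot always be removed.

**Proposition 2.** *There is an automaton over a new sort, with one initial state for each choice of domains and at most two successors for each state and letter, whose language is not deterministic modulo any consistent background theory.*

## 6 Data Without New Sorts

The lower bound of Theorem 1 uses a new sort as a source of $m$ elements that create few types. If the data must come from the sorts of $\mathcal T$, the input itself can create a great deal of memory. For instance, naming $m$ vertices of the random graph splits the remaining vertices into $2^m$ classes.

For $\omega$-categorical structures we avoid this by replacing the $m$ elements with the $m$ classes of a generic colouring. Recall that a countably infinite structure $M$ is $\omega$-categorical exactly when $\mathrm{Aut}(M)$ has finitely many orbits on each $M^k$ (the Ryll-Nardzewski theorem; see Hodges 1993).

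**Lemma 3.** *Let $M$ be infinite and $\omega$-categorical, and let $k\ge1$. There are constants $p,c$ such that, for every $m\ge 1$, some colouring $\chi:M\to\{1,\dots,m\}$ uses all colours on every infinite sort, and the colour-preserving automorphisms have at most $p\,m^c$ orbits on $M^k$.*

**Theorem 3.** *Suppose that $\mathcal T$ has an $\omega$-categorical model with an infinite sort $S$. Then $\phi_{\mathrm{dis}}$, with $P$ on $S$, does not define a deterministic language. Moreover, over $\Sigma_0$ extended with $P$ and one proposition, deterministic languages are closed under neither concatenation nor Kleene star.*

Under quantifier elimination, a common assumption in verification modulo theories, this gives a full classification.

**Corollary 1.** *Let $\mathcal T$ be complete, with infinite models and with quantifier elimination in the finite signature $\Sigma_0$, which may contain function symbols. The following are equivalent.*

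1. *$\mathcal T$ has a clock.*
2. *Every FOLTL sentence without new sorts defines a deterministic language.*
3. *$\mathcal T$ is not $\omega$-categorical.*

For example, FOLTL can be determinized modulo algebraically closed fields of any fixed characteristic, but not modulo atomless Boolean algebras or infinite vector spaces over a finite field.

## 7 Discussion, Related Work, and Future Directions

When new sorts are allowed, every theory falls into one of three nonempty classes. The table shows what can always be made deterministic in each.

| | No clock | Clock, but no fast one | Fast clock |
|---|---|---|---|
| FOLTL, concatenation, star | no | yes | yes |
| Guessed propositions | no | no | yes |
| Two successors per step | no | no | no |

The positive entries concern expressive power. Our automata store the history or many runs, so they are not space-efficient monitors.

Rule systems are an established idea. They underlie the bounded history encoding of past temporal logic (Chomicki 1995), dynamic complexity (Patnaik and Immerman 1997) and temporal logic with rules (Havelund and Peled 2021). Counting arguments over families of sets, such as Lemma 5 below, are familiar from temporal databases (Abiteboul, Herr and Van den Bussche 1999; Toman 2001). Bauer, Küster and Vegliach (2013) discuss first-order properties whose monitors must grow with the trace. Gianola, Montali and Winkler (2026) construct anticipatory monitors for quantifier-free LTL modulo theories, whose letters are assignments to finitely many variables. To our knowledge, the background theories that permit determinization had not been classified before.

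Having a clock is a variant, for theories, of McColm's (1990) *proficiency* of classes of finite structures. Proficiency was related to $k$-variable logic by Kolaitis and Vardi (1992) and by Dawar, Lindell and Weinstein (1996); see also Bhaskar and Kruckman (2021). Our proofs borrow three further ideas. The ordering of types in Lemma 2 is that of Abiteboul and Vianu (1995). Proposition 2 uses the twisting argument of Cai, Fürer and Immerman (1992). The colouring in Lemma 3 is an instance of the generic expansions of Winkler (1975) and of Chatzidakis and Pillay (1998).

One statement of Geatti et al. (2024) needs a comment. They assert that every equality-free monadic automaton is equivalent to a finite-control one. Finite control can always be determinized, and $\phi_{\mathrm{dis}}$ is monodic and equality-free, so this would conflict with Theorem 1. As an equality of languages, the assertion fails. The transition $\forall x\,((R(x)\leftrightarrow P(x))\wedge(R'(x)\leftrightarrow P(x)))$ checks that $P$ never changes, and cutting and pasting runs on two-letter words shows that no finite control can do so. We do not use the assertion.

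We have not settled whether a clock is necessary for every complete theory with infinite models when new sorts are forbidden. Corollary 1 proves this under quantifier elimination. The necessity proof for Theorem 2 also uses a new sort, and it would be interesting to know when that can be avoided.

## A Proofs

### Proof of Lemma 1

Take a deterministic automaton. We may assume that its state symbols are non-rigid relations, by adding to $\phi_0$ and $\phi_T$ the requirements that graphs are functional and that rigid symbols are copied.

Beth's theorem says that a relation implicitly defined by a sentence has an explicit first-order definition modulo that sentence (Hodges 1993). Hence $\phi_0$ entails $\forall\bar x\,(R(\bar x)\leftrightarrow\iota_R)$ for some $\iota_R$ using only equality. Likewise, $\phi_T$ entails $\forall\bar x\,(R'(\bar x)\leftrightarrow\delta_R)$ for some $\delta_R$ over $\Gamma\cup\Sigma$.

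Add a proposition $\mathit{alive}$ with initial formula $\phi_0[R:=\iota_R]$ and update $\mathit{alive}\wedge\phi_T[R':=\delta_R]$. It holds exactly as long as the automaton has a run, and during that time the rules compute this run. Let $\delta_{\mathit{acc}}$ say that the new state satisfies $\mathit{alive}\wedge\phi_F$, and let $\iota_{\mathit{acc}}$ record whether the empty word is accepted.

Conversely, take a rule system and add a proposition $\mathit{start}$. Let $\phi_0$ say that $\mathit{start}$ holds, that $\mathit{acc}\leftrightarrow\iota_{\mathit{acc}}$, and that the other relations are empty. Let $\phi_T$ assert $\neg\mathit{start}'$ and define each $R'$ by $\delta_R$, with state atoms replaced by their initial formulas when $\mathit{start}$ holds. With $\phi_F:=\mathit{acc}$, this automaton is deterministic and accepts the same words. ∎

### Two lemmas for the lower bounds

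A rule system has *width* $k\ge1$ and *rank* $q\ge1$ if its relations have arity at most $k$, and its formulas use only $x_1,\dots,x_k$ and have quantifier rank at most $q$. For $M\models\mathcal T$, let $M_m$ be $M$ together with a new sort $U$ of $m$ elements, each marked by its own unary predicate.

**Lemma 4.** *We have $\tau_k^{M_m}(n)\le(m+1)^k\,\tau_k^M(n)$. Moreover, suppose that a rule system of width $k$ and rank $q$ reads $j$ letters, each consisting of $M$, propositions, and relations on $U$. Then each state relation is definable in $M_m$ with $k$ variables and rank at most $q(j+1)$.*

*Proof.* Suppose that two $k$-tuples have the same elements of $U$ in the same places, and that their remaining subtuples are $\equiv_n$-equivalent in $M$. Then they are $\equiv_n$-equivalent in $M_m$: Duplicator copies moves in $U$ and follows her strategy in $M$. There are $(m+1)^k$ patterns of elements of $U$, and at most $\tau_k^M(n)$ classes of subtuples for each.

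For the second claim, every relation of a letter is definable in $M_m$ without quantifiers. Substituting $k$-variable formulas for atoms in a $k$-variable formula needs no further variables, after renaming bound ones. The initial state has rank at most $q$, and each update adds at most $q$. ∎

Let $\mathit{end}$ be a non-rigid proposition. We use three languages:

- $L_{\mathrm{dis}}$ is the language of $\phi_{\mathrm{dis}}$;
- $L_1$ consists of the nonempty words whose first and last values of $P$ are disjoint;
- $L_2$ is $L_1$ together with the one-letter words satisfying $\neg\mathit{end}$.

Both $L_1$ and $L_2$ are deterministic, since it suffices to store the first value of $P$ and whether a letter has been read. The language $L_{\mathrm{dis}}$ is the concatenation of the language of all words with $L_1$.

A word in which $\mathit{end}$ holds exactly at the last position belongs to $L_2^*$ if and only if it belongs to $L_{\mathrm{dis}}$. Indeed, its last factor must lie in $L_1$, and each earlier letter can be a factor on its own.

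**Lemma 5.** *Fix the background model and the domains, and partition the sort of $P$ into $m\ge2$ nonempty blocks. There is a finite set of words, in all of which every value of $P$ is a union of blocks, on which any rule system for $L_{\mathrm{dis}}$ or for $L_2^*$ reaches at least $2^{2^m/(m+1)}$ different states.*

*Proof.* Let $\mathcal F$ be a family of sets of $\lfloor m/2\rfloor$ blocks. Let $w_{\mathcal F}$ have one letter for each $A\in\mathcal F$, with $P=\bigcup A$ and $\mathit{end}$ false. For any set $A$ of $\lfloor m/2\rfloor$ blocks, let $\sigma_A$ be the letter with $\mathit{end}$ true and $P$ the complement of $\bigcup A$.

This complement is nonempty, so it is not disjoint from itself. It is disjoint from $\bigcup A'$, for $A'\in\mathcal F$, exactly when $A'=A$. Thus $w_{\mathcal F}\sigma_A$ belongs to either language if and only if $A\in\mathcal F$. Different families therefore lead to different states, and $\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$. ∎

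### Proof of Theorem 1

$(1\Rightarrow2)$ Consider Encoding 1 after $n$ letters. Then $B(t,u)$ holds exactly when $t\in D_i$ and $u\in D_j$ for some $i\le j<n$. For $t\in D_i$ with $i<n$, the relation $H_P(t,\cdot)$ is the value of $P$ in $\sigma_i$.

Unfolding the semantics of an FOLTL sentence gives a first-order statement about domain elements, positions, their order, and the relations at each position. Replace positions by tuples $t$ satisfying $B(t,t)$. Express their order by $B$, their equality by $B(t,u)\wedge B(u,t)$, and the relations at a position by the $H_P$. Since ticks are nonempty and disjoint, truth is preserved. We let $\delta_{\mathit{acc}}$ evaluate the resulting sentence on the new state, and put $\iota_{\mathit{acc}}:=\bot$.

$(1\Rightarrow4,5)$ Use Encoding 2, with $\Lambda$ initially empty. Since ticks are nonempty and disjoint, no launched copy is lost or overwritten. After $n$ letters, the sentence

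$$\theta:=\exists t\,\bigl(\Lambda(t)\wedge\widehat{\mathit{acc}}(t)\bigr)$$

therefore says that, for some launch position $i<n$, the copied system accepts $\sigma_i\cdots\sigma_{n-1}$.

For $K\cdot L$, run a system for $K$, and launch a copy of a system for $L$ whenever the prefix read so far is in $K$. Accept if $\theta$ holds, or if the current prefix is in $K$ and $L$ contains the empty word.

For $L^*$, start with $\mathit{acc}$ true. Launch a copy of a system for $L$ whenever $\mathit{acc}$ holds, and after each letter set $\mathit{acc}$ to $\theta$. By induction on the length of the prefix, $\mathit{acc}$ holds exactly on the prefixes in $L^*$.

$(2\Rightarrow3)$ This is immediate.

$(3\Rightarrow1,\ 4\Rightarrow1,\ 5\Rightarrow1)$ Each of the three assumptions gives a rule system for $L_{\mathrm{dis}}$ or $L_2^*$, with $P$ on a new sort $U$. Let it have width $k$ and $s$ state relations.

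Suppose that $g_k$ is bounded by an integer $C$. Some model $M$ has $\tau_k^M(C)\le C$. As $\tau_k^M(0)\ge1$, the function $\tau_k^M$ has stopped increasing by then, so it is bounded by $C$ everywhere.

Give $U$ exactly $m$ elements, and apply Lemma 5 with singleton blocks. By Lemma 4, for a sufficiently large $n$, all state relations reached on those words are unions of $\equiv_n$-classes of $M_m$. There are at most $C(m+1)^k$ such classes in each arity. Hence $2^m/(m+1)\le sC(m+1)^k$, which fails for large $m$. ∎

### Proof of Lemma 2

Let $k$ witness the fast clock. We describe a process in stages $j=0,1,\dots$, each obtained from the previous one by fixed first-order formulas.

*Ordering the types.* We maintain a total preorder $\preceq_j$ on $M^k$ whose ties are exactly $\equiv_j$. For $\preceq_0$, use a fixed enumeration of the atomic types. To obtain $\preceq_{j+1}$, break ties as follows. Take the least $i$ for which the two sets of classes in (1) differ. Put first the tuple whose set contains the $\preceq_j$-least class of their symmetric difference. This is a lexicographic comparison, and it is first-order definable from $\preceq_j$.

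*The sets $Z_i$.* List all sets $D_j\times C$, where $C$ is an $\equiv_j$-class, first by $j$ and then by $\preceq_j$. Call them $Z_0,Z_1,\dots$, and say that the tuples in $Z_i$ have *index* $i$. These sets are nonempty and pairwise disjoint.

Let $W_j:=(D_0\cup\dots\cup D_j)\times M^k$. It is the union of an initial segment of the list, of length at least $g_k(j)$. At stage $j$ we maintain $W_j$ and its preorder by index, by appending $D_j\times M^k$, ordered by $\preceq_j$, to $W_{j-1}$.

*Comparing distances.* Write $d(t,u)$ for the index of $u$ minus the index of $t$. Let $Q_0$ be empty. Let $Q_{j+1}(t,u,t',u')$ hold for tuples in $W_j$ if

$$d(t,u)=d(t',u')\in\{0,1\}\quad\text{or}\quad\exists v\,v'\,\bigl(Q_j(t,v,t',v')\wedge Q_j(v,u,v',u')\bigr).$$

The first alternative is definable from the preorder. By induction, every quadruple in $Q_j$ satisfies $d(t,u)=d(t',u')$.

Conversely, a quadruple from $W_j$ with $0\le d(t,u)=d(t',u')\le2^r$ belongs to $Q_{j'}$ for all $j'\ge j+r+1$. For $r=0$ this is the first alternative. For the inductive step, split both intervals in the same way into two parts of length at most $2^{r-1}$. The splitting points lie in $W_j$, because $W_j$ is an initial segment.

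*Timing.* Since the clock is fast, there is an integer $c$ with $g_k(c(n+1))\ge2^{n+2}$ for all $n\ge0$. The rule system starts at stage $c+2$ and performs $c+2$ stages per letter. After $n$ letters it is at stage

$$(c+2)(n+1)\ \ge\ c(n+1)+(n+1)+1.$$

The set $W_{c(n+1)}$ contains $Z_0,\dots,Z_{2^{n+2}-1}$. On this set, the current relation $Q$ recognises all equalities of distances between $0$ and $2^{n+1}$.

Let $\mathit{child}_0(t,u)$ say that $Q(v,t,t,u)$ holds for some $v$ of index $0$. Let $\mathit{child}_1(t,u)$ say that $\mathit{child}_0(t,v)$ and $d(v,u)=1$ hold for some $v$. These formulas have the required meaning. Finally, $Z_1$ is definable in the initial state as the second class of the preorder. ∎

### Proof of Theorem 2

$(1\Rightarrow2)$ Apply Encoding 3. By Lemma 2 and induction on $n$, after $n$ letters we have $\Lambda=\bigcup\{Z_i:2^n\le i<2^{n+1}\}$. Moreover, if $i$ has binary expansion $1\beta_0\cdots\beta_{n-1}$, every label in $Z_i$ carries the state reached when $h$ takes the values $\beta_0,\dots,\beta_{n-1}$. We accept when some label carries an accepting state.

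$(1\Rightarrow3)$ Run Encoding 1. Alongside it, apply Encoding 3 to the rule system that runs the clock and collects the ticks at which $h$ holds. After $n$ letters, each label stores a set of positions, and every subset of $\{0,\dots,n-1\}$ is stored under some label. A propositional quantifier ranges over exactly these sets. It can therefore be translated as a quantifier over labels, and the rest of the translation is as in Theorem 1.

$(2\Rightarrow1,\ 3\Rightarrow1)$ We use the following result.

> **Theorem (Rossman 2008).** For fixed $\ell\ge3$ and $d$, depth-$d$ Boolean circuits with unbounded fan-in that decide whether an $m$-vertex graph has an $\ell$-clique require size $\omega(m^{\ell/4})$.

Take a new sort $U$ with a unary predicate $P$ and a binary predicate $E$, and take propositions $\mathit{sep}$ and $h$. All four are non-rigid. Define

$$\begin{aligned}
\mathit{pick}(x)&:=\mathit{sep}\wedge\mathsf Y\bigl((\neg\mathit{sep}\wedge(P(x)\leftrightarrow h))\mathbin{\mathsf S}\mathit{sep}\bigr),\\
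\psi&:=\forall x\,\forall y\,\bigl(\mathsf O(\mathit{pick}(x)\wedge\mathsf Y\,\mathsf O\,\mathit{pick}(y))\to E(x,y)\bigr).
\end{aligned}$$

Since $\psi$ has only past operators, $\mathsf F(\mathit{last}\wedge\psi)$ defines a deterministic language. Thus either assumption gives a rule system for $\exists h\,\mathsf F(\mathit{last}\wedge\psi)$. Let it have width $k$ and rank $q$, and put $\ell:=8k+8$.

*The words.* Let $b\ge 1$, $U=\{0,1\}^b$ and $m=2^b$. A *segment* is a letter satisfying $\mathit{sep}$ followed by $b$ letters satisfying $\neg\mathit{sep}$. In the $j$-th of these $b$ letters, $P$ consists of the strings whose $j$-th bit is $1$. All unspecified relations are empty. Let $w$ consist of $\ell$ segments. For a simple graph $G$ on $U$, let $\sigma_G$ be the letter with $\mathit{sep}$ true and $E$ the edge relation of $G$.

In $w\sigma_G$, each separator after the first picks exactly one vertex, namely the one spelled by the preceding $b$ values of $h$. At the last position, $\psi$ says that these $\ell$ vertices are pairwise adjacent, and hence also distinct. So $w\sigma_G$ is accepted if and only if $G$ has an $\ell$-clique.

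*The parameters.* Suppose that $\mathcal T$ has no fast clock. Then for infinitely many $n$ there is a model $M$ with $\tau_k^M(n)<2^{n/(2q\ell)}$. Given a large such $n$, choose the greatest $b$ with

$$q\bigl(\ell(b+1)+2\bigr)\le n.$$

Once $b\ge3$, maximality gives $n<q(\ell(b+2)+2)\le2q\ell b$, so $\tau_k^M(n)\le m$. By Lemma 4, $(M_m)^k$ has at most $m(m+1)^k$ classes under $\equiv_n$. By the same lemma, the state reached on $w$ over $M$ is definable in $M_m$ with $k$ variables and rank at most $n-q$.

*The circuit.* Evaluate $\delta_{\mathit{acc}}$ on this state and the letter $\sigma_G$. For every $G$, each subformula is then definable in $M_m$ with $k$ variables and rank at most $n$. Its truth value at an assignment thus depends only on $G$ and on the $\equiv_n$-class of the assignment.

Introduce one gate for each subformula and each class, and fix a representative $\bar a$ of each class.

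- An atom $E(x_i,x_j)$ is an edge variable of $G$ if $a_i,a_j$ are distinct elements of $U$, and is false otherwise. Every other atom is a constant.
- A Boolean connective is applied to the gates of its arguments at the same class.
- The gate of $\exists x_i\,\alpha$ is the disjunction of the gates of $\alpha$ at the finitely many classes of the tuples $\bar a[i/c]$, for $c\in M_m$. Universal quantifiers give conjunctions.

This circuit decides whether $G$ has an $\ell$-clique. Its depth is bounded by the length of $\delta_{\mathit{acc}}$. It has $O(m^{k+1})$ gates and $O(m^{2k+2})=O(m^{\ell/4})$ wires, with constants independent of $n$ and $M$. We obtain such circuits for infinitely many $m$, contradicting Rossman's theorem. ∎

### Proof of Proposition 1

We build a countable structure $M$ with sorts $A$ and $B$, relations $E_0,E_1\subseteq A\times B$, and a predicate $I\subseteq A$. Each element $x$ has a *level* $\lambda(x)\in\mathbb N$, which is not part of the signature. The predicate $I$ marks the elements of $A$ of level $0$, and edges obey the constraint

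$$E_e(a,b)\ \Longrightarrow\ \lambda(b)\le\lambda(a)+e\qquad(e\in\{0,1\}).\tag{2}$$

By adding witnesses one at a time, we ensure the following *extension property*. Given a finite set $F$, a sort, a level, and a pattern of edges to $F$ that respects (2), some element outside $F$ has that sort, that level and exactly that pattern. Let $\mathcal T$ be the complete theory of $M$.

*There is a clock.* Let $A_j$ and $B_j$ be the sets of elements of level at most $j$ in the two sorts. Then $A_0=I$. By (2) and the extension property,

$$B_{j+1}=\{b:\exists a\,(a\in A_j\wedge E_1(a,b))\},\qquad A_{j+1}=\{a:\forall b\,(E_0(a,b)\to b\in B_{j+1})\}.$$

So infinitely many different sets are definable with two variables, and $g_2$ is unbounded.

*The growth is polynomial.* For $j\ge1$, write $\bar a\approx_j\bar a'$ if $\bar a\mapsto\bar a'$ is a partial isomorphism preserving $\min(\lambda,j)$. We claim that if $\bar a\approx_{j+1}\bar a'$, then for every $c$ there is $c'$ with $\bar ac\approx_j\bar a'c'$.

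If $c$ occurs in $\bar a$, this is clear. Otherwise we copy its edge pattern. By the extension property, it suffices to choose a level for $c'$ that preserves $\min(\lambda,j)$ and respects (2).

- If $c\in B$, take $\lambda(c')=\min(\lambda(c),j)$. An edge $E_e(a_i,c)$ gives $\lambda(c')\le\min(\lambda(a_i),j)+e\le\lambda(a_i')+e$.
- If $c\in A$ and $\lambda(c)\ge j$, take $\lambda(c')$ above $j$ and above all levels in $\bar a'$.
- If $c\in A$ and $\lambda(c)<j$, take $\lambda(c')=\lambda(c)$. An edge $E_e(c,a_i)$ gives $\lambda(a_i)\le j$, so $\lambda(a_i')=\lambda(a_i)$.

This proves the claim. Hence $\approx_{n+1}$ implies $\equiv_n$. Since $\approx_{n+1}$ has $O(n^k)$ classes on $M^k$, we get $g_k(n)=O(n^k)$. ∎

### Proof of Proposition 2

The letters have a unary predicate $P$ and a binary predicate $E$ on the new sort $U$. The state consists of a set $K\subseteq U$, initially empty, and an acceptance flag, initially false. If $P$ has exactly two elements, the automaton adds one of them to $K$. Otherwise it leaves $K$ unchanged. It sets the flag exactly when no $E$-edge joins $K$ to its complement.

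Suppose that a rule system of rank $q$ accepts the same language. Fix a background model, and let $m=2^{q+1}$ and $U=\mathbb Z_m\times\{0,1\}$. Let $w$ list the *pairs* $p_i=\{i\}\times\{0,1\}$ as values of $P$, with $E$ empty.

Let $G$ be the graph joining $(i,\beta)$ to $(i+1,\beta)$. Let $G_j$ be $G$ with the two edges between $p_j$ and $p_{j+1}$ crossed. Thus $G$ consists of two cycles, while $G_j$ is a single cycle. Append to $w$ a letter with $P$ empty. The resulting word is accepted if $E=G$, and rejected if $E=G_0$.

A *flip* swaps the two elements in some of the pairs and fixes everything else. Flips preserve each letter of $w$, so they preserve the state $\rho$ that the rule system reaches on $w$. Flipping the pairs between two places on the cycle moves the crossing from one place to the other.

We show that Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on $(\rho,G_0)$ and $(\rho,G)$, both taken together with the background model. She maintains a flip $f$ that matches the pebbled elements and maps $G_0$ to some $G_j$. With $r$ rounds left, she also ensures that the $2^r$ pairs on each side of the crossing of $G_j$ carry no pebble. Initially $f$ is the identity.

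After Spoiler's move, one of these two stretches is still free. Duplicator moves the crossing to the middle of that stretch, which changes $f$ only on unpebbled pairs, and then answers according to $f$. At the end, $G_j$ and $G$ agree on the pebbled elements, so she has a partial isomorphism.

Hence $\delta_{\mathit{acc}}$ takes the same value on the two words, a contradiction. ∎

### Proof of Lemma 3

For finite $A\subseteq M$, let $\mathrm{acl}(A)$ be the union of the finite orbits of the pointwise stabiliser $\mathrm{Aut}(M/A)$. By $\omega$-categoricity, $\mathrm{acl}(A)$ is finite. It is also *closed*, meaning that it equals its own $\mathrm{acl}$.

We use Neumann's lemma (see Hodges 1993): if a group acts with all orbits infinite, then for all finite sets $X,Y$ it has an element $g$ with $gX\cap Y=\emptyset$.

*The colouring.* We construct $\chi$ with the following property.

> $(*)$ For all finite $A\subseteq B\subseteq M$ with $A$ closed, and all $\gamma:B\setminus A\to\{1,\dots,m\}$, some $g\in\mathrm{Aut}(M/A)$ satisfies $\chi(g(x))=\gamma(x)$ for all $x\in B\setminus A$.

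There are countably many requirements $(A,B,\gamma)$. We meet them one at a time, colouring finitely many elements at each step. All orbits of $\mathrm{Aut}(M/A)$ on $M\setminus A$ are infinite, so some $g$ moves $B\setminus A$ away from the elements coloured so far. We colour $g(B\setminus A)$ as required. We then colour the first uncoloured element in a fixed enumeration of $M$ arbitrarily, so that $\chi$ is total in the limit.

Applying $(*)$ to $A=\mathrm{acl}(\emptyset)$ and one further element shows that every colour occurs in every infinite sort.

*Its automorphisms.* Let $\mathcal I$ consist of the colour-preserving restrictions $f|_A$, where $f\in\mathrm{Aut}(M)$ and $A$ is finite and closed. Given such a map and $x\in M$, put $B=\mathrm{acl}(A\cup\{x\})$. Apply $(*)$ to $f(A)\subseteq f(B)$ with $\gamma=\chi\circ f^{-1}$, obtaining $g$. Then $(g\circ f)|_B$ belongs to $\mathcal I$ and extends $f|_A$.

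Since $\mathcal I$ is closed under inverses, a back-and-forth construction extends each of its members to a colour-preserving automorphism of $M$.

*Counting orbits.* Let $\bar a_1,\dots,\bar a_p$ represent the orbits of $\mathrm{Aut}(M)$ on $M^k$. Put $A_i=\mathrm{acl}(\bar a_i)$ and $c=\max_i|A_i|$. For each $\bar b\in M^k$, choose $i$ and $f\in\mathrm{Aut}(M)$ with $f(\bar a_i)=\bar b$, and record the pair $(i,\ \chi\circ f|_{A_i})$. There are at most $p\,m^c$ records.

If $\bar b$ and $\bar b'$ have the same record, witnessed by $f$ and $f'$, then the restriction of $f'\circ f^{-1}$ to $f(A_i)$ belongs to $\mathcal I$ and maps $\bar b$ to $\bar b'$. So the two tuples lie in the same orbit of the colour-preserving automorphisms. ∎

### Proof of Theorem 3

As in Theorem 1, it suffices to exclude a rule system for $L_{\mathrm{dis}}$ or $L_2^*$, now with $P$ on $S$. Suppose that there is one, of width $k$ and with $s$ state relations. Colour the $\omega$-categorical model by Lemma 3, and apply Lemma 5 with the $m$ colour classes of $S$ as blocks.

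A colour-preserving automorphism preserves every letter of the words in that lemma. By induction, it preserves every state reached on them. Each state relation is therefore a union of orbits, of which there are at most $p\,m^c$ in each arity up to $k$. This gives $2^m/(m+1)\le s\,p\,m^c$, which fails for large $m$. ∎

### Proof of Corollary 1

Theorem 1 gives $(1\Rightarrow2)$, and Theorem 3 gives $(2\Rightarrow3)$. For $(3\Rightarrow1)$, suppose that $\mathcal T$ has no clock, and let $M$ be a model. Since $\mathcal T$ is complete, every $\tau_k^M$ is bounded. Hence, for each $k$, only finitely many relations on $M$ are definable with $k$ variables.

Fix $r$. Let $V_n\subseteq M^{r+1}$ consist of the tuples $(\bar a,c)$ such that $c$ is the value at $\bar a$ of a term of depth at most $n$. A fixed first-order formula defines $V_{n+1}$ from $V_n$, so all the $V_n$ are definable with one fixed number of variables. They form an increasing chain, which must therefore stabilise.

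As $\Sigma_0$ is finite, the substructures generated by $r$-tuples have bounded size. So $M$ realises only finitely many quantifier-free $r$-types. By quantifier elimination, there are only finitely many formulas in $r$ free variables up to equivalence modulo $\mathcal T$. This holds for every $r$, so $\mathcal T$ is $\omega$-categorical by the Ryll-Nardzewski theorem. ∎
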